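# Tight Convergence Time for Nearest Neighbor Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence time of the process in which $n$ agents repeatedly move to the mean of their $k$ nearest neighbors. Papachristou and Fotakis use this process for interest prediction. They state that it converges in finite time and reaches accuracy $D$ in $O(\log(1/D)/\log k)$ iterations. Both statements are false, and we prove that the correct time bound is $k\,2^{\Theta(n/k)}\log(1/D)$. On every trajectory, this many iterations bring all opinions within relative distance $D$ of the limit of their convex hull. The same bound therefore holds for the time to consensus. Moreover, every convergent trajectory eventually converges at this exponential rate. The upper bound is independent of the dimension and of the norm, and it allows adversarial ties and approximate neighbors. A matching lower bound holds on the line for all $k\ge 50$ and $n\ge 2k$.

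> *"Make haste slowly."* — a saying of Augustus, reported by Suetonius

## 1 Introduction

An agent with limited attention listens to a fixed number of peers, and homophily suggests that these are the peers most similar to her. Averaging over them gives the *$k$-nearest-neighbor dynamics*. Papachristou and Fotakis [1] derive these dynamics as the mean-field equations of their *Nearest Neighbor Influence Model* (NNIM), and iterate them to predict user interests. The cost of that method is proportional to the number of iterations.

Their main theorem [1, Theorem 1] asserts convergence in finite time. It also asserts that $O(\log(1/D)/\log k)$ iterations reduce the total variation distance from the consensus state below $dD$, where $d$ is the dimension. A configuration with two distinct opinions refutes both assertions (Section 3). The proof in [1] uses a cut-balance inequality, which fails when $u$ listens to $v$ but $v$ does not listen to $u$. It also applies an eigenvalue bound for random regular graphs to graphs that are not random. The question of how many iterations are needed therefore remains.

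**Approach and Contribution.** We answer this question up to the constant in the exponent: the time is $k\,2^{\Theta(n/k)}\log(1/D)$. The upper bound (Theorem 1) assumes neither connectivity, nor reciprocity, nor stabilization of the neighbor graph. In the same theorem we prove that all opinions converge when $n\le 5k/2$, past the range $n<2k$ in which any two neighborhoods intersect. The lower bound (Theorem 2) is attained by scalar opinions that tend to consensus.

The upper bound rests on a confinement property. Once a ball holds $k$ agents, they stay forever in a concentric ball that is only $2^{O(n/k)}$ times larger. We set up such *traps* at all scales and follow a random walk backward in time along the neighbor graphs. The position of the walk is a martingale, so it cannot keep making large steps inside a small trap. It must either enter a smaller trap or leave through an agent that has only just arrived. Each agent arrives at each trap at most once, so the second event is rare.

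### 1.1 Related Work

**Nearest neighbor dynamics.** Rossi and Frasca [2] prove almost sure consensus for the asynchronous scalar model when $n<2k$. Ceragioli, Frasca and Rossi [3] treat the scalar model in continuous time. Counting an agent as her own neighbor, they prove exponential consensus for $n<2k$ and convergence for $k=2$. The case $k=2$ is treated in higher dimensions in [4]. Apart from the claim in [1], we know of no time bound for general $n$ and $k$.

**Averaging on changing graphs.** Chazelle's $s$-energy [5] bounds the number of large steps of an averaging system with bidirectional links. Nearest neighbor graphs are not bidirectional. This is a real obstacle: Etesami and Touri [6] show that the heterogeneous Hegselmann–Krause model need not converge. On prescribed directed graphs, a drift can make averaging exponentially slow; see the butterfly example in [7], which builds on one of Olshevsky and Tsitsiklis. Our lower bound uses this mechanism, in a graph that the opinions themselves generate at every step.

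**Techniques.** Nested convex hulls and their limiting vertices are used by Chen [8] for blurring mean shift. The backward walk is the usual dual of the voter model [9]. Lemma 4 adapts the standard method of bounding the variation of a martingale of probability vectors by a convex potential; see Neyman [10].

## 2 The Nearest Neighbor Influence Model

Let $U$ be a set of $n$ agents and let $2\le k\le n$. Agent $u$ has an opinion $\phi_u(t)\in\mathbb R^d$ at time $t=0,1,\dots$. Fix any norm on $\mathbb R^d$, and write $B(z,r)$ for a closed ball. The mean-field equations of NNIM are
$$
\phi_u(t+1)=\frac1k\sum_{v\in K_t(u)}\phi_v(t),\qquad u\in K_t(u),\quad |K_t(u)|=k. \tag{1}
$$
A trajectory is *exact* if $K_t(u)$ always consists of $k$ agents nearest to $u$, with ties broken arbitrarily.

The implementation in [1] finds neighbors only approximately, so we allow more. Let $r_u(t)$ be the least $r$ such that $B(\phi_u(t),r)$ holds at least $k$ agents at time $t$. For $a\ge1$, an *$a$-trajectory* is a solution of (1) in which every member of $K_t(u)$ lies within distance $a\,r_u(t)$ of $u$. Exact trajectories are $1$-trajectories.

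Let $\Delta$ be the diameter of the initial opinions. By (1), the convex hulls $P_t$ of the opinions are nested. We call $P=\bigcap_t P_t$ the *limit hull*. The trajectory tends to consensus exactly when $P$ is a point. Throughout, $\log$ has base $2$.

### 2.1 Convergence Time of the Mean-Field Equations

Suppose that a trajectory converges to a configuration $\phi^*$. There are finitely many neighbor graphs, and each one that is used infinitely often satisfies
$$
\phi^*_u=\frac1k\sum_{v\in K_t(u)}\phi^*_v\quad\text{for all }u. \tag{2}
$$
Hence there is a first time $t_0$ from which (2) always holds. If $\phi^*$ is a consensus, then $t_0=0$.

**Theorem 1.** *Let $\tau=k\exp\big(24(2a+1)^4\,n/k\big)$ and $0<D\le1/2$. In every dimension and every norm, each $a$-trajectory has the following properties.*

1. *The limit hull $P$ is a polytope with at most $n/k$ vertices, and*
$$\max_u\operatorname{dist}(\phi_u(t),P)\le D\Delta\qquad\text{for all } t\ge\tau\log(1/D).$$
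2. *If the trajectory converges to $\phi^*$, then*
$$\max_u\|\phi_u(t)-\phi_u^*\|\le D\Delta\qquad\text{for all } t\ge t_0+\tau\log(1/D).$$
3. *If $a=1$ and $n\le5k/2$, then the trajectory converges.*

**Theorem 2.** *Let $k\ge50$ and $n\ge2k$. There is an exact trajectory in $[0,1]$, with $\Delta=1$, such that $\phi(t)=(1-\gamma)^t\phi(0)$ for all $t$, where*
$$
0<\gamma\le\frac1k\min\Big\{1,\ (2/3)^{n/k-4}\Big\}.
$$
*This trajectory does not depend on how ties are broken.*

Both theorems are proved in Appendix A. The trajectory of Theorem 2 needs at least $\ln(1/D)/(2\gamma)$ steps to come within $D$ of its limit. Thus, for $k\ge50$ and $n\ge2k$, the worst-case time to consensus over exact trajectories that tend to consensus is
$$
k\,2^{\Theta(n/k)}\log(1/D).
$$
The same example shows that the rates in parts 1 and 2 of Theorem 1 are optimal, up to the constant in the exponent.

**Total Variation Distance.** The error measure in [1] is $\frac12\sum_u\|\phi_u(t)-\phi_u^*\|_1$, for opinions in $[0,1]^d$. Suppose that neighbors are chosen in the $\ell_1$ or $\ell_2$ norm and that the trajectory tends to consensus. Applying Theorem 1 with accuracy $D/n$ shows that this error is at most $dD$ after $\tau\log(n/D)$ iterations.

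## 3 Examples

### 3.1 Two Opinions

Let $n>k$ and $j=\min\{n-k,k-1\}$. Place $j$ agents at $1$ and all others at $0$. The agents at $0$ never move, and the remaining ones are at $(j/k)^t$ at time $t$. So the limit is not reached in finite time. For $n\ge2k-1$, accuracy $D$ requires $\Omega(k\log(1/D))$ steps. This refutes both assertions of [1, Theorem 1].

For $k<n<2k$ this example is the worst case for the diameter. Any two neighborhoods share at least $2k-n$ agents, so each step multiplies the diameter by at most $(n-k)/k$. This is the overlap argument of [3].

### 3.2 A Late Decision

The term $t_0$ cannot be removed from Theorem 1(2), nor replaced by any function of $n$ and $k$. Let $k\ge4$, $n=3k$ and $m\ge1$. On the line, place

- $k$ agents at each of $\pm1$;
- one *straggler* at each of $\pm(1-\epsilon_0)$, where $\epsilon_0=1/4$;
- $k-2$ *central* agents at $y_0=\frac18(k-2)^{1/2-m}$.

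The stragglers follow their adjacent clusters, so $\epsilon_{t+1}=\epsilon_t/k$. While $2y_t<\epsilon_t$, the central agents select one another and both stragglers, so $y_{t+1}=(k-2)y_t/k$. Hence $2y_t/\epsilon_t=(k-2)^{t-m+1/2}$ for $t\le m$, and this ratio first exceeds $1$ at time $m$.

From then on, every agent in $[y_m,1]$ is closer to $1$ than to any negative agent. The central agents and the right straggler number only $k-1$, so each of them always selects an agent at $1$, and they converge to $1$. The trajectory thus converges. Yet at the arbitrarily late time $m$, the central agents are more than $7/8$ from their limit.

## 4 Discussion & Conclusion

The parameter that governs the worst case is $n/k$, the largest possible number of clusters. For bounded $n/k$ with $n\ge2k$, the time is $\Theta(k\log(1/D))$, which increases with $k$. For the choices $k=\lceil\log n\rceil$ and $k=\lceil\sqrt n\rceil$ made in [1], it is $2^{\Theta(n/\log n)}\log(1/D)$ and $2^{\Theta(\sqrt n)}\log(1/D)$, respectively. The short running times reported there must therefore reflect the data or the stopping rule.

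Our results have three limits. The constants in the exponents of Theorems 1 and 2 are far apart. The lower bound is proved only for $k\ge50$. Finally, for $n>5k/2$ we do not assert that individual opinions converge; the unconditional statement concerns their convex hull. Section 3.2 shows that individual opinions admit no uniform time bound, even when they do converge.

## References

[1] M. Papachristou and D. Fotakis. Stochastic opinion dynamics for interest prediction in social networks. arXiv:2107.03449, 2021.

[2] W. S. Rossi and P. Frasca. Asynchronous opinion dynamics on the $k$-nearest-neighbors graph. arXiv:1803.07401, 2018.

[3] F. Ceragioli, P. Frasca and W. S. Rossi. Modeling limited attention in opinion dynamics by topological interactions. arXiv:2003.08620, 2020.

[4] F. Ceragioli, P. Frasca, B. Piccoli and F. Rossi. Generalized solutions to opinion dynamics models with discontinuities. arXiv:2105.13159, 2021.

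[5] B. Chazelle. A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207, 2018.

[6] S. R. Etesami and B. Touri. Heterogeneous Hegselmann–Krause dynamics need not converge. arXiv:2610.20783, 2026.

[7] B. Charron-Bost, M. Függer and T. Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. arXiv:1408.0620, 2014.

[8] T.-L. Chen. On the convergence and consistency of the blurring mean-shift process. arXiv:1305.1040, 2013.

[9] R. Holley and T. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability* 3, 1975.

[10] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability* 26, 2013.

## A Theoretical Properties of NNIM

Fix an $a$-trajectory. The case $\Delta=0$ is trivial, so by scaling we assume that the initial diameter is at most $1$ and prove the bounds with $D$ in place of $D\Delta$. Put
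$$
N=n/k,\qquad b=2a+1\ge3,\qquad \Lambda=\exp(2b^4N).
$$
Then $\tau=k\Lambda^{12}$. We use $\Lambda\ge e^{162N}$ freely to absorb constants and powers of $N$.

**Confinement.** The first lemma shows that $k$ nearby agents can never be pulled far away.

**Lemma 1 (Traps).** *Suppose that $B(z,\rho)$, with $\rho>0$, holds at least $k$ agents at time $t_1$. Let $S_{t_1}$ be the set of these agents, and let $B=B(z,\Lambda\rho)$. There are sets $S_{t_1}\subseteq S_{t_1+1}\subseteq\cdots$ such that, for all $t\ge t_1$:*

- **(T1)** *If $u\in S_t$, then $K_t(u)\subseteq S_{t+1}$, and $\phi_v(t)\in B$ for all $v\in K_t(u)$. In particular, $\phi_u(t)$ and $\phi_u(t+1)$ lie in $B$.*
- **(T2)** *Every agent that is within distance $\rho$ of a member of $S_t$ at time $t$ belongs to $S_{t+1}$.*

*Proof.* We repeatedly use one observation. If $B(z,R)$ holds at least $k$ agents, then each of them has $r_u\le2R$, so all her neighbors lie in $B(z,bR)$.

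We construct radii $\rho=R_{t_1}\le R_{t_1+1}\le\cdots$ and let $S_t$ be the set of agents in $B(z,R_t)$ at time $t$. The construction will ensure that
$$
\phi_u(t)\in B(z,bR_t)\ \Longrightarrow\ u\in S_{t+1}. \tag{3}
$$
In particular, the sets $S_t$ increase and have at least $k$ members.

Given $R=R_t$, let $J$ and $J'$ be the sets of agents whose distance from $z$ at time $t$ lies in $(R,b^2R]$ and in $(R,b^3R]$, respectively.

*Case 1: $|J'|>k/b^3$.* Set $R_{t+1}=b^4R$. Every agent in $B(z,b^3R)$ moves into $B(z,b^4R)$. So (3) holds and $J'\subseteq S_{t+1}\setminus S_t$. Hence
$$
\ln\frac{R_{t+1}}{R_t}=4\ln b\le\frac{4b^3\ln b}{k}\,|S_{t+1}\setminus S_t|.
$$

*Case 2: $|J'|\le k/b^3$.* Set $R_{t+1}=R(1+b^2|J|/k)$. An agent in $B(z,bR)$ has all her neighbors in $B(z,b^2R)$, and at most $|J|$ of them lie outside $B(z,R)$. This gives (3).

Similarly, an agent in $J$ moves to distance at most $R+b^3R|J'|/k\le2R\le bR_{t+1}$ from $z$. By (3) at time $t+1$, she belongs to $S_{t+2}$. Hence
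$$
\ln\frac{R_{t+1}}{R_t}\le\frac{b^2|J|}{k}\le\frac{b^2}{k}\,|S_{t+2}\setminus S_t|.
$$

Now $\sum_t|S_{t+1}\setminus S_t|\le n$ and $\sum_t|S_{t+2}\setminus S_t|\le2n$. So, for every $t$,
$$
\ln(bR_t/\rho)\le\ln b+(4b^3\ln b+2b^2)N\le2b^4N.
$$
Thus $B(z,bR_t)\subseteq B$. Properties (T1) and (T2) now follow from the observation and (3). ∎

We call the sequence $S=(S_t)$ a *trap* with ball $B$, and put $S_t=\emptyset$ for $t<t_1$.

**Traps at All Scales.** Fix an integer $L\ge1$, and let $\rho_j=\Lambda^{-2j}$ for $0\le j\le L$. We create the traps of *level* $j$ greedily, going through the times in increasing order and through the agents at each time. When we reach $u$ at time $t$, we create a trap from $B(\phi_u(t),\rho_j)$ if both of the following hold:

- $r_u(t)\le\rho_j$;
- no agent in this ball belongs to $S_t$ for an existing trap $S$ of level $j$.

The initial sets of the traps of one level are disjoint, so each level has at most $N$ traps. The trap of level $0$ contains all agents from time $0$ on. By construction and (T2),
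$$
r_u(t)\le\rho_j\ \Longrightarrow\ u\in S_{t+1}\text{ for some trap $S$ of level }j. \tag{4}
$$

A *state* is a pair $(u,t)$ with $t\ge-1$, and its *position* is $\phi_u(t+1)$. We use the following terms.

- The state *lies in* the trap $S$ if $u\in S_t$.
- For $t\ge0$, its *depth* is the largest level of a trap in which it lies.
- It is *fresh* if $u\in S_{t+2}\setminus S_t$ for some trap $S$. All states of time $-1$ are fresh.
- It is *ordinary* if it is not fresh and its depth is less than $L$.

Each trap makes at most $2n$ states fresh. So there are at most $2nN(L+1)$ fresh states in all.

**The Backward Walk.** From a state $(u,t)$ with $t\ge0$, the walk moves to $(v,t-1)$, where $v$ is uniform in $K_t(u)$. It ends at time $-1$. By (1), its successive positions $Y_0,Y_1,\dots$ form a martingale. Given the walk so far, any specified state of an earlier time is visited with probability at most $1/k$.

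**Lemma 2.**

1. *If $(u,t)$ is ordinary of depth $j$, then $r_u(t)>\rho_{j+1}$ and $r_u(t+1)>\rho_{j+1}$.*
2. *If the walk leaves a trap $S$ by moving to $(v,t-1)$, then $v\in S_{t+1}\setminus S_{t-1}$. In particular, this state is fresh.*

*Proof.* If either inequality in part 1 fails, then (4) gives $u\in S_{t+2}$ for a trap $S$ of level $j+1$. The state is not fresh, so $u\in S_t$, contradicting its depth. Part 2 follows from (T1). ∎

Call a sequence of consecutive ordinary states of the walk a *run*. By Lemma 2(2), a run never leaves a trap, so its depth is nondecreasing. The next bound does not depend on $L$.

**Lemma 3 (Few Depths).** *A run contains states of at most $\Lambda^4$ different depths.*

*Proof.* Let the depths be $j_1<\dots<j_q$. Choose a state $(u_i,t_i)$ of the run with depth $j_i$, so that $t_1>\dots>t_q$. Choose a trap $S^i$ of level $j_i$ in which this state lies, and let $B_i$ be its ball.

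The state $(u_q,t_q)$ lies in all these traps. So $z=\phi_{u_q}(t_q)$ belongs to every $B_i$, and $B_i\subseteq B(z,2\Lambda\rho_{j_i})$.

Fix $i\le q-2$ and put $\sigma=\rho_{j_i+1}$. Then
$$
B_i\subseteq B(z,2\Lambda^3\sigma),\qquad B_l\subseteq B(z,\sigma/4)\quad\text{for } l\ge i+2. \tag{5}
$$
At time $t_i+1$ the ball $B_q$ holds at least $k$ agents, while $r_{u_i}(t_i+1)>\sigma$ by Lemma 2(1). Therefore
$$\|\phi_{u_i}(t_i+1)-z\|>3\sigma/4.$$

Let $E_i$ be the set of members of $K_{t_i}(u_i)$ that lie outside $B(z,\sigma/4)$ at time $t_i$. All members of $K_{t_i}(u_i)$ lie in $B_i$ at that time. So (1) and (5) give
$$
\frac{3\sigma}4<\frac\sigma4+\frac{|E_i|}{k}\,2\Lambda^3\sigma,
\qquad\text{that is,}\qquad |E_i|>\frac{k}{4\Lambda^3}.
$$

For $i+2\le l\le q-2$, property (T1) gives $E_l\subseteq S^l_{t_l+1}\subseteq S^l_{t_i}$. The members of $E_l$ thus lie in $B_l$ at time $t_i$, and (5) shows that $E_l\cap E_i=\emptyset$. So each agent belongs to at most two of the sets $E_i$. It follows that $(q-2)k/(4\Lambda^3)\le2n$, and $q\le8N\Lambda^3+2\le\Lambda^4$. ∎

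We next bound the motion of the walk inside a trap. In the Euclidean norm this would follow from the orthogonality of martingale increments. The argument below works in every norm.

**Lemma 4 (Variation in a Trap).** *Start the walk at a state in a trap $S$ whose ball has radius $R$. Let $\nu$ be the number of steps until it first leaves $S$. Then*
$$
\mathbb E\sum_{i<\nu}\|Y_{i+1}-Y_i\|^2\le8NR^2 .
$$

*Proof.* The stopping time $\nu$ is bounded, since no state of time $-1$ lies in a trap. By (T1), the positions $Y_0,\dots,Y_\nu$ lie in the ball of $S$. By Lemma 2(2), there are at most $2n$ possible exit states.

Let $\pi_i$ be the conditional law of the exit state given the first $i$ steps. It is a martingale of probability vectors with at most $2n$ coordinates. For $i\le\nu$, the point $Y_i$ is the mean position of the exit state under $\pi_i$. Measuring positions from the center of the ball, we get for $i<\nu$
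$$
\|Y_{i+1}-Y_i\|^2\le R^2\|\pi_{i+1}-\pi_i\|_1^2\le2nR^2\|\pi_{i+1}-\pi_i\|_2^2 . \tag{6}
$$

Define $\psi(p)=p^2$ for $0\le p\le1/k$, and $\psi(p)=2p/k-1/k^2$ for $p\ge1/k$. The function $\Psi(\pi)=\sum_e\psi(\pi(e))$ is convex and differentiable. On probability vectors it takes values in $[0,2/k]$.

For $i<\nu$, all coordinates of $\pi_i$ are at most $1/k$. Consequently,
$$
\Psi(\pi_{i+1})-\Psi(\pi_i)-\langle\nabla\Psi(\pi_i),\pi_{i+1}-\pi_i\rangle\ \ge\ \mathbf 1\{i+1<\nu\}\,\|\pi_{i+1}-\pi_i\|_2^2 .
$$
Sum over $i$ and take expectations. The linear terms have mean zero, so
$$\mathbb E\sum_{i+1<\nu}\|\pi_{i+1}-\pi_i\|_2^2\le2/k.$$
By (6), all steps but the last contribute at most $4NR^2$ to the expectation in the lemma. The last step contributes at most $4R^2\le4NR^2$. ∎

**Lemma 5 (Runs Are Short).** *From any starting state, the expected number of states visited before the first non-ordinary state is at most $H=k\Lambda^{11}$.*

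*Proof.* Split the run into phases of constant depth. Condition on the walk up to the start of a phase of depth $j$. Choose a trap of level $j$ in which the current state lies. The whole phase lies in this trap.

Let $(u,t)$ be a state of the phase. The set $K_t(u)$ contains $u$, and it contains some $v$ at distance at least $r_u(t)>\rho_{j+1}$ from $u$. By the triangle inequality, the conditional expectation of the squared length of the next step is at least
$$
\frac1k\Big(\|\phi_u(t)-\phi_u(t+1)\|^2+\|\phi_v(t)-\phi_u(t+1)\|^2\Big)\ge\frac{\rho_{j+1}^2}{2k}.
$$
Lemma 4, with $R=\Lambda\rho_j$, therefore bounds the expected length of the phase by
$$
\frac{2k}{\rho_{j+1}^2}\cdot8N\Lambda^2\rho_j^2=16kN\Lambda^6\le k\Lambda^7 .
$$
By Lemma 3 there are at most $\Lambda^4$ phases. ∎

**Model Convergence.** The walk now reaches the smallest scale quickly.

**Lemma 6 (Absorption).** *Let $W=\lceil4H\rceil$ and $t\ge19N^2LW$. The walk started at $(u,t-1)$ visits a state of depth $L$ with probability at least $1-2^{-L}$.*

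*Proof.* The times $0,\dots,t-2$ contain at least $17N^2L$ disjoint blocks of $W$ consecutive times. Call a block *quiet* if at most $k/4$ fresh states have their time in it. At most $8N^2(L+1)\le16N^2L$ blocks are not quiet. So at least $L$ blocks are quiet.

Condition on the walk up to the state just before it enters a quiet block. It visits a fresh state in that block with probability at most $(k/4)/k=1/4$. By Lemma 5 and Markov's inequality, all its $W$ states in the block are ordinary with probability at most $H/W\le1/4$. If neither event occurs, the walk visits a state of depth $L$.

Each quiet block thus succeeds with conditional probability at least $1/2$, and the claim follows. ∎

Let $\Omega$ be the compact set of accumulation points of the sequence of configurations $\phi(t)$.

**Lemma 7 (The Limit Hull).** *Every $y\in\Omega$ has convex hull $P$ and has at least $k$ agents at each vertex of $P$. Moreover, some step of (1) that is allowed in an $a$-trajectory takes $y$ to a configuration $y'\in\Omega$.*

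*Proof.* The nested compact sets $P_t$ converge to $P$ in Hausdorff distance. So every $y\in\Omega$ has convex hull $P$, and $P$ is a polytope.

Choose a subsequence along which $\phi(t)\to y$ and the neighbor sets are constant. Along it, $\phi(t+1)$ converges to some $y'\in\Omega$. The step from $y$ to $y'$ is allowed because $r_u$ is continuous in the configuration.

Each vertex of $P$ equals some $y'_u$, which is the mean of $k$ points $y_v\in P$. All these points must equal the vertex. ∎

**Proof of Theorem 1.** Take $L=\lceil\log(2/D)\rceil\le3\log(1/D)$. Then
$$
2\Lambda\rho_L\le2^{-L}\le D/2,\qquad 19N^2LW\le57N^2W\log(1/D)\le\tau\log(1/D).
$$

*Part 1.* Lemma 7 bounds the number of vertices by $n/k$. Let $t\ge\tau\log(1/D)$ and start the walk at $(u,t-1)$. Stop it at its first state of depth $L$, or at time $-1$ if there is none. Let $(v,s)$ be the stopping state. By optional stopping,
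$$\phi_u(t)=\mathbb E\,\phi_v(s+1).$$

If $(v,s)$ has depth $L$, then from time $s$ on the agent $v$ stays in one ball of radius $\Lambda\rho_L$. Her accumulation points lie in this ball and in $P$. Hence $\operatorname{dist}(\phi_v(s+1),P)\le2\Lambda\rho_L\le D/2$.

By Lemma 6, the other case has probability at most $D/2$, and in that case the distance is at most $1$. Since $\operatorname{dist}(\cdot,P)$ is convex, we obtain $\operatorname{dist}(\phi_u(t),P)\le D$.

*Part 2.* Restart the trajectory at time $t_0$, which does not increase its initial diameter. Now (2) holds at all times. So $\phi_v(s+1)-\phi^*_v$, evaluated at the states $(v,s)$ of the walk, is a martingale.

Its norm is always at most $1$. At a state of depth $L$ its norm is at most $2\Lambda\rho_L$, because $\phi_v^*$ lies in the ball of the trap. The same stopping argument gives $\|\phi_u(t)-\phi_u^*\|\le D$.

*Part 3.* Here $P$ has at most two vertices. If $P$ is a point, the trajectory converges. Otherwise, identify the segment $P$ with $[0,1]$; distances on it are proportional to differences of coordinates. By Lemma 7, every $y\in\Omega$ has at least $k$ agents at each endpoint, and so at most $k/2$ agents in $(0,1)$.

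Suppose that $0<y_u<1/2$, and let $y'$ be as in Lemma 7. There are $k$ agents at $0$ and $a=1$, so the neighbors of $u$ lie in $[0,2y_u]\subseteq[0,1)$. At most $k/2$ of them are nonzero, and one of these is $u$. Hence
$$
y'_u\le\frac{y_u+(k/2-1)\,2y_u}{k}=\Big(1-\frac1k\Big)y_u .
$$
Iterating and using compactness, we find a configuration in $\Omega$ with $u$ at $0$.

Whenever such a configuration exists, every ball around the endpoint $0$ holds, at some time, at least $k$ agents including $u$. Lemma 1 then gives $\phi_u(t)\to0$. By symmetry, an agent with an accumulation point in $(1/2,1]$ converges to $1$. Every remaining agent has $1/2$ as her only accumulation point, and converges as well. ∎

**Proof of Theorem 2.** For $N\le4$, use the example of Section 3.1, which has $\gamma=1/k$. Assume now that $N>4$, and put
$$
w=\lceil0.35k\rceil,\qquad h=k-2w,\qquad q=w/h,\qquad m=\Big\lfloor\frac{n-2k+1}{w}\Big\rfloor .
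$$
Since $k\ge50$, we have $0.35k\le w\le0.37k$ and $13\le0.26k\le h\le0.3k$. Therefore
$$
h+1\le w,\qquad q\ge\frac76,\qquad q\Big(1+\frac1h\Big)\le\frac{37}{26}\cdot\frac{14}{13}<1.6,\qquad m-2\ge\frac{N-4}{0.37}. \tag{7}
$$

Divide the agents into groups $G_0,\dots,G_{m+1}$. The group $G_0$ has $k-1$ agents, and each of $G_1,\dots,G_m$ has $w$ agents. The last group has all remaining agents, who number at least $k$. Group $G_i$ will be placed at $x_i$, with $x_{m+1}=0$.

Consider the linear map
$$
\begin{aligned}
kx_0'&=(k-1)x_0+x_1,\\
kx_1'&=hx_0+wx_1+wx_2,\\
kx_i'&=wx_{i-1}+wx_i+hx_{i+1}\qquad(2\le i\le m).
\end{aligned} \tag{8}
$$
Its matrix is nonnegative and irreducible. All row sums are at most $1$, and the last is less than $1$. By the Perron–Frobenius theorem, it has a positive eigenvector $(x_0,\dots,x_m)$ with eigenvalue $1-\gamma\in(0,1)$. Normalize it so that $x_0=1$.

In terms of the gaps $g_i=x_i-x_{i+1}$, the eigenvector equations read
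$$
g_0=k\gamma,\qquad wg_1=hg_0+g_0x_1,\qquad hg_i=wg_{i-1}+g_0x_i\quad(2\le i\le m).
$$
All gaps are therefore positive, and $0<x_i<1$ for $1\le i\le m$.

The second equation and $h+1\le w$ give $g_1<g_0<qg_1$. The third gives $g_i>qg_{i-1}$ for $i\ge2$. Hence $g_0<qg_1\le qg_{i-1}$, and the third equation also gives $g_i<q(1+1/h)g_{i-1}$. By (7),
$$
g_1<g_0<1.6\,g_1,\qquad qg_{i-1}<g_i<1.6\,g_{i-1}\quad(2\le i\le m). \tag{9}
$$

We check that the exact dynamics at this configuration is (8).

- An agent of $G_0$ selects her own group and one agent of $G_1$.
- For $G_1$, we have $g_1<g_0<g_1+g_2$. So its agents select $G_1$, $G_2$ and $h$ agents of $G_0$.
- For $2\le i\le m$, (9) gives $g_{i-1}<g_i<1.6\,g_{i-1}<g_{i-1}+g_{i-2}$, since $g_{i-2}>g_{i-1}/1.6$. So the agents of $G_i$ select $G_i$, $G_{i-1}$ and $h$ agents of $G_{i+1}$.
- The agents of $G_{m+1}$ stay at $0$.

The only ties that affect a selection are between agents with the same opinion. One step thus multiplies the configuration by $1-\gamma$. The selections are invariant under scaling, so $\phi(t)=(1-\gamma)^t\phi(0)$ for all $t$.

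Finally, $g_m\le1$ and $(7/6)^{1/0.37}>3/2$. Using (7) and (9),
$$
k\gamma=g_0<qg_1\le q^{2-m}g_m\le(7/6)^{-(N-4)/0.37}\le(2/3)^{N-4}.\qquad ∎
$$
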